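# A short proof of convergence for Elo-type ratings

Claude

*Autonomous unpublished manuscript*

*For finitely many players of fixed strengths, paired uniformly at random, Aldous showed that centered Elo-type ratings converge in distribution to a unique stationary law, provided the update function decreases strictly to zero and has Lipschitz constant less than 1. This note proves the same theorem by starting the matches in the distant past. The only limit theorem the proof needs is the strong law of large numbers.*

## 1 Introduction

Imagine a club in which everyone has the same rating, except for a leader who is $s$ points ahead. When somebody beats the leader, an Elo-type rule transfers some points from loser to winner, and for a suitable $s$ the number transferred is exactly $s$. The lead then changes hands like a trophy. If the trophy is passed once around the club, every rating returns to its starting value.

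We use this observation to give a short proof of Aldous's convergence theorem for Elo-type ratings ([2, Theorem 2]; see also [1]), restated below as Theorem 1. The earlier proofs known to us for a general number of players [2, 5] compute the mean drift of a Lyapounov function, deduce tightness, extract a stationary law from time averages, and then return to the drift estimate to show that two coupled copies merge. Here existence, uniqueness and convergence all come from one almost sure limit, obtained as follows.

- The cycle of wins just described strictly reduces distances and has a fixed point. So it pulls distant rating vectors inward by a definite amount, whereas no result pushes them outward by more than a negligible amount (section 3.2).
- The cycle occurs with positive frequency, so ratings started further and further in the past stay bounded (section 3.3).
- The diameter of their set of limit points is both monotone and stationary in time, hence constant. The cycle would reduce a positive diameter, so there is only one limit point (section 3.3).

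Earlier work, and the ideas borrowed from it, are discussed after the proof. Section 4 notes that the same argument handles strengths that vary as a stationary process.

### 1.1 The model for match results

There are $n\ge 2$ players, with strengths $\mathbf x=(x_1,\dots,x_n)$. In a match between $i$ and $j$, player $i$ wins with probability $W(x_i-x_j)$, where

$$W:\mathbb R\to(0,1),\qquad W(u)+W(-u)=1. \tag{1}$$

In [2] the function $W$ is also continuous and strictly increasing with limit 1. We will not need this.

### 1.2 The rating rule

Ratings are centered, so they lie in $H=\{\mathbf y\in\mathbb R^n:\sum_i y_i=0\}$. Write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\mathbb R^n$. The result "$i$ beats $j$" acts on $H$ by the map

$$f_{ij}(\mathbf y)=\mathbf y+\Upsilon(y_i-y_j)\,(\mathbf e_i-\mathbf e_j).$$

The update function $\Upsilon$ is assumed to satisfy

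$$\Upsilon:\mathbb R\to(0,\infty)\ \text{ is strictly decreasing},\qquad \lim_{u\to\infty}\Upsilon(u)=0, \tag{2}$$

$$|\Upsilon(u)-\Upsilon(u')|\le\kappa\,|u-u'|\quad\text{for some constant }\kappa<1. \tag{3}$$

The hypothesis $\sup|\Upsilon'|<1$ of [2] implies (3). As in [2], the function $\Upsilon$ may be unbounded and need not be related to $W$.

## 2 The update process and its stationary distribution

At each step a uniformly random pair plays a match. Thus let $F_1,F_2,\dots$ be independent random maps with

$$\mathbb P(F_t=f_{ij})=W(x_i-x_j)\Big/\binom n2>0,\qquad i\ne j.$$

Writing composition as juxtaposition, the *update process* is the Markov chain $\mathbf Y(t)=F_t\cdots F_2F_1(\mathbf Y(0))$ on $H$, where $\mathbf Y(0)$ is independent of the maps.

**Theorem 1** (Aldous [2]). *Assume (1), (2), (3), and fix any strengths $\mathbf x$. The update process has exactly one stationary distribution on $H$, and from any initial ratings in $H$ the law of $\mathbf Y(t)$ converges weakly to it as $t\to\infty$.*

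The convergence is of distributions; the theorem does not say that the ratings tend to the strengths.

## 3 Convergence from the past

### 3.1 Background: reversing the order of the matches

Compose the maps in the opposite order, so that $F_1$ is the most recent match and increasing $t$ adds older matches to the record. We will prove the following.

**Proposition 2.** *Under the assumptions of Theorem 1 there is a random point $\mathbf Z\in H$ such that, almost surely,*

$$F_1F_2\cdots F_t(\mathbf y)\to\mathbf Z\quad\text{for every }\mathbf y\in H.$$

The passage from such a statement to Theorem 1 is Letac's principle [9], whose proof we include.

*Proof of Theorem 1.* The maps are i.i.d., so $\mathbf Y(t)$ has the same law as $F_1\cdots F_t(\mathbf Y(0))$. Hence $\mathbf Y(t)\to_d\mathbf Z$ for every initial law, and in particular no law other than that of $\mathbf Z$ can be stationary. By continuity $\mathbf Z=F_1(\mathbf Z')$, where $\mathbf Z'=\lim_t F_2\cdots F_t(\mathbf 0)$ is a copy of $\mathbf Z$ independent of $F_1$. So the law of $\mathbf Z$ is stationary. □

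### 3.2 A cycle of wins

This section involves no probability. Define

$$g=f_{12}\,f_{23}\cdots f_{n-1,n}\,f_{n1},$$

the effect of $n$ beating $1$, then $n-1$ beating $n$, and so on until $1$ beats $2$. We will use the identity

$$\|\mathbf w+\lambda(\mathbf e_i-\mathbf e_j)\|^2=\|\mathbf w\|^2+2\lambda(\lambda+w_i-w_j) \tag{4}$$

and the following consequence of (3):

$$u+\Upsilon(u)\to-\infty\quad\text{as }u\to-\infty. \tag{5}$$

**Lemma 3.** *Assume (2), (3).*

*(a) No map $f_{ij}$ increases distances, and $\|g(\mathbf y)-g(\mathbf z)\|<\|\mathbf y-\mathbf z\|$ for distinct $\mathbf y,\mathbf z\in H$.*

*(b) The map $g$ has a fixed point $\mathbf v\in H$.*

*Proof.* (a) Applying $f_{ij}$ to both points adds $\lambda(\mathbf e_i-\mathbf e_j)$ to their difference $\mathbf w=\mathbf y-\mathbf z$, where $\lambda=\Upsilon(y_i-y_j)-\Upsilon(z_i-z_j)$. If $w_i=w_j$ then $\lambda=0$ and $\mathbf w$ is unchanged. Otherwise, by (2) and (3), $\lambda$ has the opposite sign to $w_i-w_j$ and smaller modulus, so $\|\mathbf w\|$ strictly decreases by (4). Therefore $g$ can preserve the distance only if $w_1=w_2=\dots=w_n$, which in $H$ means $\mathbf w=\mathbf 0$.

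(b) By (5), continuity and $\Upsilon(0)>0$, there is $s>0$ with $\Upsilon(-s)=s$. Let $\mathbf v^{j}=s\,\mathbf e_j-\frac sn(1,\dots,1)$, the state in which $j$ holds the trophy. Then $f_{ij}(\mathbf v^{j})=\mathbf v^j+s(\mathbf e_i-\mathbf e_j)=\mathbf v^{i}$. So $g$ fixes $\mathbf v=\mathbf v^{1}$. □

Let $B(r)$ be the closed ball in $H$ with center $\mathbf v$ and radius $r$.

**Lemma 4.** *Assume (2), (3).*

*(a) There is $c>0$ such that $g$ maps $B(r+c)$ into $B(r)$ for all $r\ge1$.*

*(b) Given $\varepsilon>0$, every $f_{ij}$ maps $B(r-\varepsilon)$ into $B(r)$ for all sufficiently large $r$.*

*Proof.* (a) By Lemma 3 and compactness, $g$ maps $B(1)$ into $B(1-c)$ for some $c\in(0,1)$. A point of $B(r+c)$ lies within distance $r+c-1$ of $B(1)$. Its image therefore lies within that distance of $B(1-c)$, and so in $B(r)$.

(b) Let $\mathbf y\in B(r-\varepsilon)$ and $u=y_i-y_j$. Since $|v_i-v_j|\le s$, we have $|u|\le 2r+s$, and (4) gives

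$$\|f_{ij}(\mathbf y)-\mathbf v\|^2\le(r-\varepsilon)^2+2\Upsilon(u)\big(\Upsilon(u)+u+s\big).$$

The last term is continuous in $u$, is negative near $-\infty$ by (5), and is $o(u)$ as $u\to+\infty$ by (2). So its maximum over $|u|\le2r+s$ is $o(r)$. The right side is thus at most $r^2-2\varepsilon r+o(r)$, which is less than $r^2$ for large $r$. □

### 3.3 Proof of Proposition 2

Group the matches into blocks $G_k=F_{(k-1)n+1}\cdots F_{kn}$, $k\ge1$. By the strong law of large numbers, the indices $k$ with $G_k=g$ almost surely have limiting frequency $p=\mathbb P(G_1=g)>0$.

**Step 1: the iterates are bounded.** Set $\xi_k=c$ if $G_k=g$, and $\xi_k=-pc$ otherwise. By Lemma 4, with part (b) applied $n$ times for $\varepsilon=pc/n$, there is $R$ such that

$$G_k\big(B(r+\xi_k)\big)\subseteq B(r)\quad\text{for all }r\ge R\text{ and all }k. \tag{6}$$

The sums $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$, satisfy $S_k/k\to pc-(1-p)pc>0$. So the radii

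$$r_k=R+S_k-\min_{l\ge0}S_l$$

are finite, are at least $R$, and tend to infinity. By (6), $G_k$ maps $B(r_k)$ into $B(r_{k-1})$, and hence $G_1\cdots G_k$ maps $B(r_k)$ into $B(r_0)$. Each $\mathbf y\in H$ lies in $B(r_k)$ for all large $k$, so the sequence $G_1\cdots G_k(\mathbf y)$ is almost surely bounded.

**Step 2: there is only one limit point.** Fix $\mathbf y\in H$. For $m\ge0$, let $A_m$ be the set of all subsequential limits, as $k\to\infty$, of either of the sequences

$$G_{m+1}\cdots G_k(\mathbf y),\qquad G_{m+1}\cdots G_k(\mathbf v).$$

Almost surely all these sequences are bounded, by Step 1 applied to the shifted blocks. So $A_m$ is nonempty and compact, and by continuity $A_{m-1}=G_m(A_m)$.

Let $D_m$ be the diameter of $A_m$. (It is measurable, being the limit as $K\to\infty$ of the diameter of the set of terms with $k\ge K$.) Lemma 3(a) gives $D_0\le D_1\le D_2\le\cdots$. But the $D_m$ all have the same distribution, so almost surely they are all equal.

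Now choose $m$ with $G_m=g$. By compactness $D_{m-1}=\|g(\mathbf a)-g(\mathbf b)\|$ for some $\mathbf a,\mathbf b\in A_m$. If $\mathbf a\ne\mathbf b$, Lemma 3(a) would give $D_{m-1}<\|\mathbf a-\mathbf b\|\le D_m$. So $\mathbf a=\mathbf b$ and $D_0=D_{m-1}=0$. This says that, almost surely, $\mathbf Z=\lim_kG_1\cdots G_k(\mathbf v)$ exists and $G_1\cdots G_k(\mathbf y)\to\mathbf Z$.

The convergence holds simultaneously for a countable dense set of $\mathbf y$, and hence for all $\mathbf y$, because the maps do not increase distances. Finally, for $k=\lfloor t/n\rfloor$ we have $F_1\cdots F_t(\mathbf y)=G_1\cdots G_k(\mathbf y')$, where $\mathbf y'$ is one of the finitely many points reachable from $\mathbf y$ in fewer than $n$ matches. So $F_1\cdots F_t(\mathbf y)\to\mathbf Z$. □

**Discussion.** (a) The proof in [2] analyzes the mean drift of $\|\mathbf y\|^2$ along each direction at infinity, with separate cases for bounded and unbounded $\Upsilon$. It then uses one supermartingale and one weakly convergent subsequence to construct the stationary law, and a second of each to show that the coupling succeeds. None of those steps occurs above. The inward pull comes from the fixed point rather than from a drift calculation, and $W$ and $\mathbf x$ enter only through the fact that $p>0$.

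(b) Cortez and Tossounian [5, Theorems 12 and 13] prove convergence using an exponential Lyapounov function, an almost sure coupling and the Krylov–Bogolyubov procedure. They allow general scores, but for win/loss results their model is the case where $\Upsilon(u)$ is proportional to $W(-u)$, with slope bounded away from zero on compact sets. In that setting they also obtain exponential moments and an exponential rate of convergence, which we do not. Avdeev [3, 4] had earlier treated two players using iterated function systems. Olesker-Taylor and Zanetti [12] study logistic ratings projected onto a bounded set. Nozawa [11] uses drift and coupling methods for logistic ratings with a rating-dependent schedule, a case not covered here.

(c) Most of our ingredients are known. The computation in Lemma 3(a) is the one behind the coupling in [2], and it appears in pathwise form in [5, Lemma 6]. Backward iteration is the method of Letac [9] and of coupling from the past [14]; see the survey [6], and [13] for general random maps with Lipschitz constant at most 1. The radii in Step 1 imitate Loynes's construction of a stationary queue [10]. Step 2 is a random version of Edelstein's fixed point theorem [7], and showing that a random attractor is a single point by examining its diameter is a familiar device (see [8]). What we have not seen elsewhere is the trophy orbit of Lemma 3(b), and its use in Lemma 4 to make these methods apply to Elo-type ratings.

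## 4 Changing strengths

Section 3.3 made little use of independence. This is relevant to [2, section 4.1], where a joint stationary law for ratings and Ornstein–Uhlenbeck strengths is assumed to exist. For uniformly random pairing we can prove convergence to a joint limit law, for any stationary process of strengths.

**Corollary 5.** *Assume (1), (2), (3), and let $(\mathbf X(t),\,t\in\mathbb Z)$ be a stationary process in $\mathbb R^n$. Suppose that, given this process, the matches are independent, and that at time $t$ the result "$i$ beats $j$" has probability $W(X_i(t)-X_j(t))/\binom n2$. Then for any fixed initial ratings $\mathbf y\in H$, the pair $(\mathbf X(t),\mathbf Y(t))$ converges in distribution to a limit that does not depend on $\mathbf y$.*

*Proof.* Let matches be played at all integer times, and now write $F_t$ for the map given by the match at time $1-t$. By stationarity, $(\mathbf X(t),\mathbf Y(t))$ has the same law as $(\mathbf X(0),F_1\cdots F_t(\mathbf y))$. So it is enough to obtain the conclusion of Proposition 2. Its proof used only that $(G_k)$ is stationary and that $g$ occurs in it with an almost surely positive limiting frequency $p$. That frequency may be random, since Step 1 treats each sample path separately.

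By Birkhoff's ergodic theorem the frequency exists and equals $p=\mathbb P(G_1=g\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field of $(G_k)$. Then $\mathbb P(G_k=g,\ p=0)=\mathbb E[p\,1_{\{p=0\}}]=0$ for every $k$. So it suffices to show that almost surely $g$ occurs at least once.

Given the strengths, the events $\{G_k=g\}$ are independent, and their conditional probabilities $q_k$ are positive and identically distributed. For each $\delta>0$, Fatou's lemma gives $\mathbb P(q_k\to0)\le\mathbb P(q_1<\delta)$. Letting $\delta\downarrow0$ shows that $\sum_kq_k=\infty$ almost surely, and the second Borel–Cantelli lemma finishes the proof. □

The corollary says nothing about how closely the ratings follow the strengths. For tracking bounds in the logistic model with slowly changing strengths, see Zanetti [15].
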